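\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{definition}{\bf Definition}
\newtheorem{example}{\bf Example}
\newtheorem{remark}{\bf Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE\bf The Price of Locality for Faithful Dual Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how well strategic agents can solve a network allocation problem in $K$ rounds of messages between neighbors, if the decision must be exactly feasible and the algorithm exactly incentive compatible. For quadratic costs with arbitrarily small private couplings, we show that on a tree no deterministic algorithm, under any tax, does substantially better than cutting the network into pieces of diameter $O(K)$ and solving each piece separately. On a path the optimal worst-case loss per agent is $\Theta(1/K)$, against $O(4^{-K})$ without incentives. For Groves-type taxes we determine the optimal loss on every graph, up to a factor that tends to one with vanishing coupling. On cubic graphs of logarithmic girth it stays bounded away from zero for $\Omega(\log N)$ rounds. Geometric convergence returns if one allows approximate incentives, approximate feasibility, public couplings, or lotteries.
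\end{abstract}

\section{Introduction}

Much of the appeal of dual decomposition and average consensus lies in their locality. In a well conditioned network problem, a few exchanges between neighbors give every agent an accurate decision, however large the network is.

Tanaka, Farokhi and Langbort \cite{TFL13,TFL17} studied these algorithms when they are run by strategic followers and a leader collects taxes. Building on \cite{PS04}, they showed that Groves taxes make the gain from deviating vanish as the number of iterations grows. Two remarks in \cite{TFL13} record what is given up. A finite run is not exactly incentive compatible. Moreover, the algorithms in which followers talk to each other return decisions that are feasible only in the limit. This raises the question studied here: \emph{can a finite neighbor-to-neighbor algorithm be exactly faithful, exactly feasible, and still accurate?}

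We show that this is possible essentially only by cutting the network. The reason is that exact incentive compatibility forces a follower to pass influence on. If a remote agent affects one of a follower's variables, then it also affects the others, unless the follower is denied any say in them. Influence cannot travel more than $K$ hops, so every long path contains a follower who is sometimes ignored. For arbitrary taxes, this determines the optimal loss on trees, up to constant factors in the loss and in $K$ (Theorem~\ref{th:any}). Trees are the networks used for consensus in \cite{TFL13}. For Groves-type taxes we obtain a sharp answer on all graphs (Theorem~\ref{th:groves}). Theorem~\ref{th:relax} gives four ways around the obstruction.

Earlier results do not decide the question. The necessity theorem of \cite{TFL17} concerns exactly efficient decisions. Nisan and Ronen \cite{NR07} showed that VCG taxes are truthful essentially only for algorithms that optimize over a fixed range, which says nothing about other taxes or about locality. Truthful and non-truthful auctions have been separated in communication complexity \cite{AKSW20}, but here a type consists of a few numbers and messages have unlimited size. Mechanisms with local allocation rules were constructed in \cite{HMV14}.

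The closest work is that of Hirvonen and Ranjbaran \cite{HR24}, who design single-parameter mechanisms in the LOCAL model of distributed computing. Their impossibility theorem relies on an agent telling different lies to different neighbors. They ask whether truthfulness has a real cost in locality. Our lower bounds exhibit such a cost for multi-parameter types, and they hold even if followers can do nothing but misstate their inputs. We are not aware of an earlier separation of this kind.

\section{A Brief Review of Incentive Compatibility}

\subsection{Net costs}

There are $N$ followers. The type $\theta_i$ of follower $i$ ranges over an open box $\Theta_i$, and $\Theta=\prod_i\Theta_i$. The cost $v_i(x_i;\theta_i)$ of a decision $x_i$ is affine in $\theta_i$. A decision rule $x_i(\theta)$ and a tax $t_i(\theta)$ give the net cost
$$
u_i(\theta)=v_i(x_i(\theta);\theta_i)+t_i(\theta).
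$$
No type $\theta_i'$ gains by imitating a type $\theta_i$ if and only if
\begin{equation}\label{ic}
u_i(\theta_i',\theta_{-i})\le u_i(\theta)+v_i(x_i(\theta);\theta_i')-v_i(x_i(\theta);\theta_i)
\end{equation}
for all $i$, $\theta$ and $\theta_i'$. As is well known \cite{Rochet}, this is a supergradient inequality. It says that $u_i$ is concave in $\theta_i$, and that the gradient of the affine function $v_i(x_i(\theta);\cdot)$ is a supergradient at $\theta_i$. The same holds for random decisions if costs are replaced by their expectations.

\subsection{Groves-type taxes}

We say that a tax is of \emph{Groves type} if
\begin{equation}\label{groves}
t_i(\theta)=\frac1{\omega_i}\Big(\sum_{j\ne i}\omega_jv_j(x_j(\theta);\theta_j)+g(\theta)\Big)+\phi_i(\theta_{-i})
\end{equation}
for constants $\omega_i>0$ and arbitrary real functions $g$ and $\phi_i$. The taxes of \cite{TFL13} have $\omega_i=1$ and $g=0$. The class also contains the usual taxes of all affine minimizers with positive weights \cite{Roberts}. Under (\ref{groves}) we have $u_i=W/\omega_i+\phi_i$, where
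\begin{equation}\label{pot}
W(\theta)=\sum_j\omega_jv_j(x_j(\theta);\theta_j)+g(\theta).
\end{equation}
Thus $W$ is a potential in the sense of \cite{JMM08}.

\section{Local Mechanisms}

The followers are the vertices of a connected graph $\mathcal G$ with $N\ge2$, edge set $\mathcal E$ and maximum degree $\Delta$. The graph is public, and distances are always measured in $\mathcal G$.

\begin{definition}
In a \emph{$K$-round mechanism}, neighbors exchange arbitrary messages for $K$ synchronous rounds, after which each follower $i$ commits to a decision $x_i$. The leader observes these decisions, may receive arbitrary reports at any time, and sets the taxes. The leader sends nothing that depends on the reports before the commitments are made. The mechanism is \emph{faithful} if the suggested strategies form an ex-post Nash equilibrium.
\end{definition}

Billing may therefore be centralized, but the decision is made by the network. The deadline $K$ is fixed in advance, as in \cite{TFL17}. A stopping test run by the leader would be a global channel, and is excluded.

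Under the suggested strategies, $x_i(\theta)$ depends only on the types within distance $K$ of $i$. We call such a rule \emph{$K$-local}. Decision rules are assumed to be Borel measurable and, until Section~\ref{sec:relax}, deterministic. They need not be continuous.

A faithful mechanism satisfies (\ref{ic}), because a follower can run the suggested strategy of another type. Our lower bounds use no other deviation. Our constructions use the following converse, in which a fine enforces consistency, much as in \cite{TFL17}.

\begin{lemma}\label{lem:realize}
Suppose that the costs are uniformly bounded below. Let a $K$-local rule and a tax satisfy (\ref{ic}), with $v_i(x_i(\theta);\theta_i')+t_i(\theta)$ bounded. Then they are realized by a faithful $K$-round mechanism. If (\ref{ic}) holds only up to $\epsilon$, or only in expectation over public coins, then so does faithfulness.
\end{lemma}

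\begin{proof}
Each follower reports a type to the leader, who then broadcasts the coins, if any. The followers relay their types for $K$ rounds and evaluate the rule. If all committed decisions agree with the rule at the reported profile, the leader charges the corresponding taxes. Otherwise everybody pays a fine, large enough to make this worse than any outcome without a fine. A lone deviator is thus either fined or receives the outcome of a misreport.
\end{proof}

\section{Dual Decomposition over a Network}

Let $\mathcal E_i$ be the set of edges at $i$. Follower $i$ chooses a quantity $x_{i,e}$ for each $e\in\mathcal E_i$, for instance the power on a line, and the two ends of an edge must agree:
\begin{equation}\label{prob}
\min\sum_iv_i(x_i;\theta_i)\quad\text{s.t. }x_{i,e}=x_{j,e}\ \ \forall e=\{i,j\}\in\mathcal E.
\end{equation}
This is the allocation problem of \cite{TFL13}, with a constraint $Rx=0$ that has one row per edge. We take
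$$
v_i(x_i;\theta_i)=\tfrac12x_i^T(I+S_i)x_i-b_i^Tx_i,\qquad\theta_i=(S_i,b_i).
$$
Here $S_i$ is symmetric with entries in $(-\eta,\eta)$, and $b_i$ has entries in $(-1,1)$. We assume $0<\rho:=\Delta\eta\le1/2$. The coupling bound $\eta$ may be arbitrarily small. When all $S_i$ vanish, each edge is an average consensus problem for its two ends. Lower bounds for this type space carry over to every larger one, such as the space of all strictly convex costs.

A rule is \emph{feasible} if it meets the constraints for every $\theta$. A feasible decision is identified with a vector $x\in\mathbb R^{\mathcal E}$. Pad $S_i$ and $b_i$ with zeros, and put
$$
S=\sum_iS_i,\quad b=\sum_ib_i,\quad H=2I+S,\quad T=-S/2.
$$
The absolute row sums of $T$ are at most $\rho$, so
\begin{equation}\label{H}
I\preceq2(1-\rho)I\preceq H\preceq2(1+\rho)I\preceq3I.
\end{equation}
The social cost is $\frac12x^THx-b^Tx$, and its minimizer is
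\begin{equation}\label{series}
x^*=\sum_{k\ge0}y_k,\qquad y_k=\tfrac12T^kb,\qquad\|y_k\|_\infty\le\rho^k.
\end{equation}
By induction on $k$, the entries of $y_k$ on $\mathcal E_i$ depend only on the types within distance $k+1$ of $i$. The \emph{loss} of a feasible rule is its worst-case excess social cost,
$$
\mathcal L=\sup_{\theta\in\Theta}\tfrac12(x(\theta)-x^*(\theta))^TH(x(\theta)-x^*(\theta)).
$$

Suppose that a feasible rule satisfies (\ref{ic}). Then $x_e$ is nondecreasing in $b_{i,e}$. Wherever $u_i$ is differentiable in $\theta_i$, we have, for distinct $e,f\in\mathcal E_i$,
\begin{equation}\label{env}
\frac{\partial u_i}{\partial b_{i,e}}=-x_e,\qquad
\frac{\partial u_i}{\partial(S_i)_{ef}}=x_ex_f.
\end{equation}
The two equal entries $(S_i)_{ef}$ and $(S_i)_{fe}$ count as one coordinate.

Dual decomposition, started from $p^0=0$, is the iteration
\begin{equation}\label{dd}
\begin{split}
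\hat x_i^k&=(I+S_i)^{-1}(b_i-R_i^Tp^{k-1}),\\
p^k&=p^{k-1}+\gamma R\hat x^k.
\end{split}
\end{equation}
Each step takes one round. Projecting $\hat x^K$ onto the constraints amounts to averaging the two copies on each edge. This gives a feasible $K$-local rule.

\begin{example}
Let $e=\{j,i\}$ and $f=\{i,l\}$ be distinct edges. Since the couplings are small, one might disregard them and use
$$
x_e=(b_{j,e}+b_{i,e})/2,\qquad x_f=(b_{i,f}+b_{l,f})/2.
$$
Write $a=(S_i)_{ef}$. For a smooth rule, equality of the mixed derivatives in (\ref{env}) requires
$$
\frac{\partial x_e}{\partial a}=-\frac{\partial(x_ex_f)}{\partial b_{i,e}}.
$$
The left side is $0$ and the right side is $-x_f/2$, so no tax works. The obvious repair is to add $-ax_f/2$ to $x_e$. But then follower $j$ needs to know $b_{l,f}$, which on a path takes another round.
\end{example}

\section{Faithful Implementation with Arbitrary Taxes}

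We begin with a simple mechanism that is exactly faithful. Call $Z\subseteq\mathcal E$ a \emph{$K$-cut} if any two followers in the same component of $\mathcal G-Z$ are within distance $K$. Let $c_K$ be the least size of a $K$-cut. Algorithm~\ref{alg} optimizes over a fixed range, in the manner of \cite{NR07}.

\begin{algorithm}[h]
\caption{Cutting mechanism}\label{alg}
\begin{algorithmic}
\STATE (L) Announce a $K$-cut $Z$ with $|Z|=c_K$;
\STATE (F) Report types to the leader and relay them for $K$ rounds;
\STATE (F) In each component of $\mathcal G-Z$, minimize the total cost subject to $x_e=0$ for $e\in Z$;
\STATE (L) Check the decisions as in Lemma~\ref{lem:realize};
\STATE (L) Charge $t_i=\sum_{j\ne i}v_j$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:cut}
Algorithm~\ref{alg} is a faithful, feasible $K$-round mechanism with
$$
\mathcal L\le\frac{1+\rho}{(1-\rho)^2}\,c_K\le6c_K.
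$$
\end{proposition}

\begin{proof}
Once the variables in $Z$ are fixed, the social cost separates over the components. The rule is therefore $K$-local and minimizes the social cost over a fixed subspace. Every net cost equals the social cost, so (\ref{ic}) holds. For the loss, compare with the vector obtained from $x^*$ by zeroing its entries in $Z$, and use (\ref{H}) and $\|x^*\|_\infty\le1/(1-\rho)$.
\end{proof}

To show that cutting is unavoidable, we must also handle rules that round their output. Such rules can be accurate while having zero derivative almost everywhere, so the calculation in the example does not apply. The next lemma replaces it without differentiating the rule. Below, a \emph{chord} of an open set is a connected component of its intersection with a line.

\begin{lemma}\label{lem:transfer}
Let $D$ be locally Lipschitz on an open set $\Omega\subseteq\mathbb R^n$, and let $\mathbf a,\mathbf b,\mathbf c$ be nonzero vectors. Suppose that measurable functions $y,\delta$ satisfy, almost everywhere,
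\begin{equation}\label{three}
\partial_{\mathbf c}D=0,\qquad\partial_{\mathbf b}D=-\delta,\qquad\partial_{\mathbf a}D=y\delta.
\end{equation}
Suppose also that almost every line parallel to $\mathbf c$ contains no chord on which $y$ is a.e.\ constant. Then $\delta=0$ a.e.
\end{lemma}

\begin{proof}
Let $p,q$ lie on a common chord parallel to $\mathbf c$. The first identity and Fubini's theorem give $D(p+\zeta)=D(q+\zeta)$ for almost all small $\zeta$. By continuity this holds for all small $\zeta$. Hence $\nabla D(p)=\nabla D(q)$ whenever these gradients exist.

Call a point good if $D$ is differentiable there and (\ref{three}) holds. On almost every line parallel to $\mathbf c$, almost all points of $\Omega$ are good. On a chord of such a line, $\delta$ has the same value at all good points, and so does $y\delta$. By hypothesis, we may assume that $y$ takes at least two values at these points. The common value of $\delta$ is therefore zero.
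\end{proof}

\begin{definition}
Follower $i$ is \emph{ignored} on $e\in\mathcal E_i$ at $\theta$ if $x_e$ stays constant as $b_{i,e}$ ranges over $(-1,1)$, with all other coordinates of $\theta$ fixed.
\end{definition}

\begin{proposition}\label{prop:ignore}
Let a feasible rule satisfy (\ref{ic}) for some tax. Let $i_0,\dots,i_m$ be a path with $m\ge1$ and edges $e_k=\{i_{k-1},i_k\}$, and fix the types off the path. If $x_{e_m}$ does not depend on $\theta_{i_0}$, then for some $k$ and some types on the path, $i_{k-1}$ is ignored on $e_k$.
\end{proposition}

\begin{proof}
Suppose not, and let $\Omega$ be the box of types on the path. A monotone function that is a.e.\ constant on an open interval is constant. Hence $x_{e_k}$ is not a.e.\ constant on any chord of $\Omega$ in the direction of the coordinate $b_{i_{k-1},e_k}$.

For $h\in\mathbb R$, let $\theta^h$ be $\theta$ with $b_{i_0,e_1}$ increased by $h$. Put
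\begin{equation}\label{delta}
\begin{split}
\Omega_h&=\{\theta\in\Omega:\theta^h\in\Omega\},\\
\delta_k(\theta)&=x_{e_k}(\theta)-x_{e_k}(\theta^h).
\end{split}
\end{equation}
We show by downward induction that $\delta_k=0$ a.e.\ on $\Omega_h$. This holds for $k=m$ by assumption.

Let $1\le k<m$, assume that $\delta_{k+1}=0$ a.e., and write $i=i_k$. For almost every choice of the other types, $\delta_{k+1}=0$ for almost every $\theta_i$. Fix such a choice and define
$$
D(\theta_i)=u_i(\theta)-u_i(\theta^h),\qquad\theta_i\in\Theta_i.
$$
This is a difference of concave functions, so it is locally Lipschitz. By (\ref{env}), almost everywhere,
\begin{gather*}
\frac{\partial D}{\partial b_{i,e_{k+1}}}=0,\qquad
\frac{\partial D}{\partial b_{i,e_k}}=-\delta_k,\\
\frac{\partial D}{\partial(S_i)_{e_ke_{k+1}}}=x_{e_{k+1}}\delta_k.
\end{gather*}
Lemma~\ref{lem:transfer} with $y=x_{e_{k+1}}$ gives $\delta_k=0$ for almost every $\theta_i$. Fubini's theorem completes the induction.

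Thus $\delta_1=0$ a.e.\ on $\Omega_h$ for every $h$. By Fubini's theorem in $(\theta,h)$, the function $x_{e_1}$ is a.e.\ constant on almost every chord in the direction $b_{i_0,e_1}$. This is a contradiction.
\end{proof}

In particular, if an incentive compatible feasible rule never ignores anyone, then every edge variable depends on the type of every follower in the network.

\begin{corollary}
If $1\le K<\operatorname{diam}\mathcal G$, then no tax makes $K$ steps of (\ref{dd}), followed by projection, faithful.
\end{corollary}

\begin{proof}
The rule is linear in the $b_i$, with coefficients continuous in the $S_i$. When all $S_i$ vanish, $\partial x_e/\partial b_{i,e}=1/2$. After decreasing $\eta$, which preserves (\ref{ic}), no follower is ever ignored. This contradicts Proposition~\ref{prop:ignore} applied to a shortest path of length $K+1$.
\end{proof}

Let $\pi_K$ be the largest number of shortest paths of length $K+1$ in $\mathcal G$ whose pairwise distances exceed $K$.

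\begin{theorem}\label{th:any}
Every faithful, feasible $K$-round mechanism satisfies
$$
\mathcal L\ge\pi_K/18.
$$
If $K<\operatorname{diam}\mathcal G$, it also satisfies $\sup_\theta\|x-x^*\|_\infty\ge1/3$. If $\mathcal G$ is a tree, the infimum $\mathcal L_K^*$ of the losses of all such mechanisms satisfies
$$
c_{6K+4}/18\le\mathcal L_K^*\le6c_K.
$$
\end{theorem}

\begin{proof}
Take $\pi_K$ paths as in the definition. Apply Proposition~\ref{prop:ignore} to each of them, with all types off that path set to zero. For the $\ell$-th path, this gives types on the path at which one of its followers $j_\ell$ is ignored on an edge $f_\ell$.

Assign these types to all the paths at once, and give every other follower the type zero. No other path comes within distance $K$ of $j_\ell$. Hence $x_{f_\ell}$ stays constant when all the coordinates $b_{j_1,f_1},b_{j_2,f_2},\dots$ vary. On the other hand, $x^*_{f_\ell}$ is affine in these coordinates. Its slope in $b_{j_\ell,f_\ell}$ is $(H^{-1})_{f_\ell f_\ell}\ge1/3$. This proves the bound in the maximum norm.

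Now give these coordinates independent uniform values in $\{-r,r\}$, where $0<r<1$. Then
$$
\mathbb E(x_{f_\ell}-x^*_{f_\ell})^2\ge\operatorname{Var}x^*_{f_\ell}\ge r^2/9.
$$
Summing over $\ell$, using $H\succeq I$ and letting $r\to1$ gives $\mathcal L\ge\pi_K/18$.

Finally, let $\mathcal G$ be a tree. Choose a maximal set of centers with pairwise distances greater than $3K+2$, and let $q$ be its size. Assign each vertex to a nearest center, breaking ties by a fixed order of the centers. The resulting cells are connected and have diameter at most $6K+4$. Exactly $q-1$ edges join different cells, so $c_{6K+4}\le q-1$. If $q=1$, the lower bound is trivial. If $q\ge2$, a shortest path of length $K+1$ starts at each center, and these paths are more than $K$ apart. Hence $\pi_K\ge q$. The upper bound is Proposition~\ref{prop:cut}.
\end{proof}

\begin{remark}
On a path with $N\ge K+2$ vertices,
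$$
\pi_K=\Big\lfloor\frac{N+K}{2K+2}\Big\rfloor,\qquad
c_K=\Big\lceil\frac N{K+1}\Big\rceil-1.
$$
Hence $\mathcal L^*_K/N=\Theta(1/(K+1))$, with absolute constants. On long paths, a loss of $\epsilon$ per follower takes $\Theta(1/\epsilon)$ rounds, whereas truncating (\ref{series}) takes $O(\log(1/\epsilon))$. The lower bound does not weaken as $\eta\to0$, although with no coupling at all one round finds the exact optimum.
\end{remark}

\section{Faithful Implementation with Groves-Type Taxes}

In a graph with many cycles, $\pi_K$ can be far smaller than $c_K$. Proposition~\ref{prop:ignore} finds an ignored follower on every long path, but possibly at different profiles for different paths. The potential (\ref{pot}) lets us treat all paths at a single profile. We find that profile by touching the potential with a paraboloid, as in proofs of the maximum principle.

\begin{theorem}\label{th:groves}
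On every graph, a faithful, feasible $K$-round mechanism with a Groves-type tax satisfies $\mathcal L\ge c_K$. Hence Algorithm~\ref{alg} is optimal in this class up to the factor $(1+\rho)/(1-\rho)^2$.
\end{theorem}

\begin{proof}
By (\ref{ic}), $W$ is concave in each coordinate separately. A finite, separately concave function on an open box is locally Lipschitz \cite[Theorem 2.31]{Dacorogna}. Thus $W$ is differentiable a.e.

For each edge $e=\{i,j\}$, replace the coordinates $b_{i,e},b_{j,e}$ by their mean $\beta_e$ and their half difference. Put $\omega_e=\omega_i+\omega_j$. By (\ref{env}), almost everywhere,
\begin{equation}\label{envW}
\frac{\partial W}{\partial\beta_e}=-\omega_ex_e,\qquad
\frac{\partial W}{\partial(S_i)_{ef}}=\omega_ix_ex_f\quad(e\ne f).
\end{equation}
Let $\theta(\beta)$ be the profile with all $S_i=0$ and $b_{i,e}=\beta_e$. At this profile $H=2I$ and $x^*=\beta$.

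Fix $r,\lambda\in(0,1)$, and let $\bar\beta$ maximize
\begin{equation}\label{touch}
W(\theta(\beta))+\frac\lambda2\sum_e\omega_e\beta_e^2
\end{equation}
over $[-r,r]^{\mathcal E}$. Put $\bar\theta=\theta(\bar\beta)$ and $Z=\{e:|\bar\beta_e|=r\}$.

\emph{Step 1: $Z$ is a $K$-cut.} Otherwise there is a path $i_0,\dots,i_m$ whose ends are more than $K$ apart and whose edges $e_k=\{i_{k-1},i_k\}$ avoid $Z$. Write $\theta=(z,s)$, where $z_k=\beta_{e_k}-\bar\beta_{e_k}$ and $s$ collects all remaining coordinates. Thus $\bar\theta=(0,\bar s)$. Define
$$
F(z,s)=W(z,s)-W(\bar\theta)+\lambda\sum_k\omega_{e_k}\bar\beta_{e_k}z_k,
$$
and let $\tau=\min_k(r-|\bar\beta_{e_k}|)>0$. Maximality in (\ref{touch}) gives
$$
F(z,\bar s)\le-\frac\lambda2\sum_k\omega_{e_k}z_k^2\qquad\text{for }\|z\|_\infty\le\tau.
$$
By compactness and continuity, there are $\kappa>0$ and an open neighborhood $U$ of $\bar s$ such that $[-\tau,\tau]^m\times U\subset\Theta$ and
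\begin{equation}\label{wall}
F(z,s)<-\kappa\qquad\text{if }\|z\|_\infty=\tau,\ s\in U.
\end{equation}
The set
$$
\Omega=\{(z,s):\|z\|_\infty<\tau,\ s\in U,\ F(z,s)>-\kappa\}
$$
is open and contains $\bar\theta$. Let $\theta^h$ now denote $\theta$ with $z_1$ increased by $h$, and define $\Omega_h$ and $\delta_k$ by (\ref{delta}). Put
$$
F_h(\theta)=\min\{F(\theta),F(\theta^h)\}.
$$

We claim that $F_h$ is not affine on any chord of $\Omega_h$ in a direction $z_k$. Such a chord is bounded. At an endpoint $p$, continuity gives $F_h(p)\ge-\kappa$. By (\ref{wall}), both $p$ and $p^h$ then have $\|z\|_\infty<\tau$. Since $p\notin\Omega_h$, it follows that $F_h(p)=-\kappa$. So $F_h$ equals $-\kappa$ at both ends and is larger in between, which proves the claim.

By locality, $\delta_m=0$. Suppose that $\delta_{k+1}=0$ a.e.\ on $\Omega_h$, where $1\le k<m$. On almost every line in the direction $z_{k+1}$, both $F(\theta)$ and $F(\theta^h)$ have the derivative
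$$
\omega_{e_{k+1}}\big(\lambda\bar\beta_{e_{k+1}}-x_{e_{k+1}}(\theta)\big)
$$
at almost every point of $\Omega_h$. If $x_{e_{k+1}}$ were a.e.\ constant on a chord of such a line, the two functions would be affine there with the same slope. Then $F_h$ would be affine, contrary to the claim.

We may therefore apply Lemma~\ref{lem:transfer} on $\Omega_h$, with
$$
D(\theta)=W(\theta)-W(\theta^h),\quad y=x_{e_{k+1}},\quad\delta=\delta_k.
$$
Take $\mathbf a,\mathbf b,\mathbf c$ to be the coordinate vectors of $(S_{i_k})_{e_ke_{k+1}}$, $z_k$ and $z_{k+1}$, divided by $\omega_{i_k}$, $\omega_{e_k}$ and $\omega_{e_{k+1}}$ respectively. The identities (\ref{three}) follow from (\ref{envW}). Hence $\delta_k=0$ a.e.

By induction, $\delta_1=0$ a.e.\ on $\Omega_h$ for every $h$. By Fubini's theorem, $x_{e_1}$ is a.e.\ constant on the intersection of $\Omega$ with almost every line in the direction $z_1$. Then (\ref{envW}) makes $F=F_0$ affine on some chord of $\Omega$, contrary to the claim. Thus $|Z|\ge c_K$.

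\emph{Step 2: the rule errs on $Z$.} We may assume $Z\ne\emptyset$. Put
$$
\psi(x)=\sum_{e\in Z}\sgn(\bar\beta_e)x_e.
$$
Let $w$ be the direction in type space whose $\beta_e$-component is $-\sgn(\bar\beta_e)/\omega_e$ for $e\in Z$, and whose other components vanish. By (\ref{envW}), $\partial_wW=\psi(x)$ a.e. For small $t>0$, the point $\bar\theta+tw$ is admissible in (\ref{touch}), so
$$
W(\bar\theta+tw)-W(\bar\theta)\le\lambda r|Z|t.
$$
For almost every small $\zeta$,
\begin{multline*}
\int_0^t\psi\big(x(\bar\theta+\zeta+t'w)\big)\,dt'\\
=W(\bar\theta+\zeta+tw)-W(\bar\theta+\zeta).
\end{multline*}
Letting first $\zeta\to0$ and then $t\to0$, we obtain profiles $\theta^{(n)}\to\bar\theta$ with
$$
\limsup_n\psi(x(\theta^{(n)}))\le\lambda r|Z|.
$$
Meanwhile $\psi(x^*(\theta^{(n)}))\to r|Z|$. The Cauchy--Schwarz inequality gives
$$
\liminf_n\|x(\theta^{(n)})-x^*(\theta^{(n)})\|_2^2\ge(1-\lambda)^2r^2|Z|.
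$$
Since $H\to2I$ along this sequence, $\mathcal L\ge(1-\lambda)^2r^2c_K$. Now let $\lambda\to0$ and $r\to1$.
\end{proof}

A family of graphs of bounded degree is \emph{hyperfinite} \cite{Elek} if, for every $\epsilon>0$, each member can be split into components of size bounded in terms of $\epsilon$ by deleting at most $\epsilon N$ edges. With bounded degree, bounded size and bounded diameter are equivalent. Proposition~\ref{prop:cut} and Theorem~\ref{th:groves} therefore give the following.

\begin{corollary}
On a family of graphs of bounded degree, faithful, feasible $K$-round mechanisms with Groves-type taxes can achieve $\mathcal L/N\to0$ uniformly as $K\to\infty$ if and only if the family is hyperfinite.
\end{corollary}

\begin{remark}
Let $\mathcal G$ be cubic with girth greater than $2K+1$. Every ball of radius $K$ induces a tree, so deleting a $K$-cut leaves a forest. Hence $\mathcal L\ge c_K>N/2$. This is the order of the loss from setting $x=0$ without communicating. Cubic graphs with girth $\Omega(\log N)$ exist \cite{ES63}, so this loss can persist for $\Omega(\log N)$ rounds.
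\end{remark}

\section{Recovering Geometric Convergence}\label{sec:relax}

The lower bounds combine exact incentives, exact feasibility, private couplings and deterministic decisions. Each of these is needed.

\begin{theorem}\label{th:relax}
On every graph and for every $K\ge1$, there are $K$-round mechanisms of the following kinds.
\begin{itemize}
\item[(a)] Feasible, with $\mathcal L\le6|\mathcal E|4^{-K}$, and such that no follower gains more than $16\Delta2^{-K}$ by deviating.
\item[(b)] Faithful but possibly infeasible, with $|x_{i,e}-x_e^*|\le2^{2-K}$ for all $i$ and $e\in\mathcal E_i$.
\item[(c)] Faithful and feasible, with $\mathcal L\le6|\mathcal E|4^{-K}$, provided that the matrices $S_i$ are public.
\item[(d)] Faithful in expectation and always feasible, with expected loss at most $C|\mathcal E|K^22^{-K}$ at every profile, provided that $K\ge K_0$. Here $C$ and $K_0$ depend only on $\Delta$.
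\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:realize}, it suffices to give bounded local rules and taxes. Put $\mu^n=\sum_{k\le n}y_k$. This rule is $(n+1)$-local, and $\|\mu^n-x^*\|_\infty\le2^{-n}$. By (\ref{H}), the loss of $\mu^{K-1}$ is at most $6|\mathcal E|4^{-K}$.

(a) Use $\mu^{K-1}$ with the tax $\sum_{j\ne i}v_j(x_j^*(\theta);\theta_j)$. With $x^*$ in place of $\mu^{K-1}$, inequality (\ref{ic}) would hold. On the cube $\|x\|_\infty\le2$, every partial derivative of $v_i$ in $x_i$ is at most $4$ in absolute value. The replacement thus changes the cost of any type, under any report, by at most $8\Delta2^{-K}$.

(b) Let $\theta^{[i]}$ be $\theta$ with all types farther than $K$ from $i$ replaced by zero. Give follower $i$ the optimal decision and the Groves tax of the profile $\theta^{[i]}$. Then (\ref{ic}) holds. On $\mathcal E_i$, the series (\ref{series}) for $\theta$ and for $\theta^{[i]}$ agree in all terms with $k<K$. Each tail is at most $2^{1-K}$.

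For (c) and (d) we use a potential. Suppose that $\Phi$ is smooth and concave in each $\theta_i$. Suppose also that its derivative along any variation $(\dot S,\dot b)$ of one follower's type is
\begin{equation}\label{match}
\mathbb E\big[\tfrac12x^T\dot Sx-\dot b^Tx\big].
\end{equation}
Then the tax $t_i=\Phi-\mathbb Ev_i$ gives $u_i=\Phi$, and (\ref{ic}) holds in expectation. Define
$$
\Phi_n=-\frac14\sum_{k=0}^nb^TT^kb,\qquad M=\sum_{p+q<n}y_py_q^T.
$$
The derivative of $\Phi_n$ along $(\dot S,\dot b)$ is $\frac12\tr(M\dot S)-\dot b^T\mu^n$.

(c) Take $n=K-1$, $\Phi=\Phi_n$ and $x=\mu^n$. Here $\dot S=0$, so (\ref{match}) holds. The function $\Phi_n$ is concave in $b$, because $\sum_{k\le n}T^k\succ0$.

(d) Take $n=K-2$ and
$$
\Phi=\Phi_n+\sigma\big(\tr S-\tfrac14\tr S^2\big),\qquad\sigma=C_1K^22^{-K}.
$$
We choose $C_1$ large in terms of $\Delta$, and then $K_0\ge2$ so that $\sigma\le2/3$ for $K\ge K_0$.

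We first check concavity along a variation of one follower's type. Let $\nu$ be the sum of the absolute values of all entries of $\dot S$ and $\dot b$, and let
$$
Q=\|\dot b-\dot Sx^*\|_2^2+\|\dot S\|_F^2.
$$
The variation is supported on one set $\mathcal E_i$, and $\|x^*\|_\infty\le2$. Hence $\nu^2\le C_2Q$, where $C_2$ depends only on $\Delta$. The second derivative of $\Phi_\infty=-\frac12b^TH^{-1}b$ is
$$
-(\dot b-\dot Sx^*)^TH^{-1}(\dot b-\dot Sx^*),
$$
and that of the term containing $\sigma$ is $-\sigma\|\dot S\|_F^2/2$. Their sum is at most $-\sigma Q/2$.

The second derivative of $b^TT^kb$ is a sum of $(k+2)(k+1)$ products, each with two differentiated factors. Bound one differentiated factor by the sum of its absolute entries, and every other factor by its $\infty$-norm. Since the matrices are symmetric, this bounds each product by $4\cdot2^{-k}\nu^2$. The second derivative of $\Phi_n-\Phi_\infty$ is therefore at most
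$$
C_2Q\sum_{k>n}(k+2)(k+1)2^{-k}\le\sigma Q/2
$$
if $C_1$ is large enough. So $\Phi$ is concave in each $\theta_i$.

It remains to construct a lottery satisfying (\ref{match}). For edges $e,f$ with a common endpoint, including $e=f$, put
$$
\Gamma_{ef}=M_{ef}-\mu^n_e\mu^n_f+\sigma(2I-S)_{ef}.
$$
Put $\Gamma_{ef}=0$ otherwise. By (\ref{series}),
$$
|M_{ef}-\mu_e^n\mu_f^n|\le\sum_{k\ge n}(k+1)2^{-k}=8K2^{-K}.
$$
Each row contains at most $2\Delta$ such terms, so their absolute sum is at most $\sigma$ for large $C_1$. The matrix $2I-S$ is diagonally dominant with margin at least $1$. Hence
$$
d_e:=\Gamma_{ee}-\sum_{f\ne e}|\Gamma_{ef}|\ge0,\qquad\Gamma_{ee}\le4\sigma.
$$
Order the edges, let $\mathbf 1_e$ be the coordinate vectors, and let $\xi_e,\xi_{ef}$ be independent uniform signs. Set
\begin{multline*}
x=\mu^n+\sum_e\sqrt{d_e}\,\xi_e\mathbf 1_e\\
+\sum_{e<f}\sqrt{|\Gamma_{ef}|}\,\xi_{ef}\big(\mathbf 1_e+\sgn(\Gamma_{ef})\mathbf 1_f\big).
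\end{multline*}
This vector has mean $\mu^n$ and covariance $\Gamma$, so (\ref{match}) holds. The entry $x_e$ uses only $\mu_e^n$ and row $e$ of $\Gamma$, so the rule is $(n+2)$-local. Its expected loss is at most
$$
\tfrac32\big(\|\mu^n-x^*\|_2^2+\tr\Gamma\big)\le\tfrac32|\mathcal E|(4^{-n}+4\sigma),
$$
which has the stated form.
\end{proof}

\begin{remark}
The average consensus iteration of \cite{TFL13} has public curvature and a slightly infeasible output, and it can be made exactly faithful. Let $L$ be the graph Laplacian and $0<\alpha<1/(2\Delta)$. After $K$ rounds the state is $z=P\theta$, where $P=(I-\alpha L)^K\succ0$, and follower $i$ has cost $(z_i-\theta_i)^2$. Add $z^T(P^{-1}-I)z$ to the Groves tax. A lone deviator then has net cost
$$
z^TP^{-1}z-2\theta^Tz+\|\theta\|_2^2,
$$
which is minimized over all final states at $z=P\theta$. This uses the known principle that a truncated diffusion solves a regularized problem exactly \cite{MO11}.
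\end{remark}

\section{Conclusions}

When couplings are private, exact faithfulness and exact feasibility rule out uniform geometric convergence of deterministic neighbor-to-neighbor optimization. Cutting the network is essentially optimal on trees under any tax, and on every graph under Groves-type taxes. This supports the use of asymptotic incentive compatibility in \cite{TFL13}: tolerating an exponentially small incentive to deviate reduces the number of rounds on a path from $\Theta(1/\epsilon)$ to $O(\log(1/\epsilon))$.

Two questions remain open. We have not proved that the bound $c_K$ holds on general graphs for arbitrary taxes, where we obtain only $\pi_K/18$. We have also not determined the best expected loss of randomized mechanisms that are faithful for every outcome of their coins.

\begin{thebibliography}{99}
\bibitem{TFL13} T. Tanaka, F. Farokhi, and C. Langbort, ``A faithful distributed implementation of dual decomposition and average consensus algorithms,'' in \emph{Proc. IEEE CDC}, 2013. arXiv:1304.3063.
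\bibitem{TFL17} T. Tanaka, F. Farokhi, and C. Langbort, ``Faithful implementations of distributed algorithms and control laws,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~4, 2017. arXiv:1309.4372.
\bibitem{PS04} D. C. Parkes and J. Shneidman, ``Distributed implementations of Vickrey--Clarke--Groves mechanisms,'' in \emph{Proc. AAMAS}, 2004.
\bibitem{NR07} N. Nisan and A. Ronen, ``Computationally feasible VCG mechanisms,'' \emph{J. Artif. Intell. Res.}, vol.~29, 2007.
\bibitem{AKSW20} S. Assadi, H. Khandeparkar, R. R. Saxena, and S. M. Weinberg, ``Separating the communication complexity of truthful and non-truthful combinatorial auctions,'' in \emph{Proc. STOC}, 2020. arXiv:2011.07414.
\bibitem{HMV14} A. Hassidim, Y. Mansour, and S. Vardi, ``Local computation mechanism design,'' in \emph{Proc. ACM EC}, 2014. arXiv:1311.3939.
\bibitem{HR24} J. Hirvonen and S. Ranjbaran, ``Designing local distributed mechanisms,'' arXiv:2411.06788.
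\bibitem{Rochet} J.-C. Rochet, ``A necessary and sufficient condition for rationalizability in a quasi-linear context,'' \emph{J. Math. Econ.}, vol.~16, 1987.
\bibitem{Roberts} K. Roberts, ``The characterization of implementable choice rules,'' in \emph{Aggregation and Revelation of Preferences}, J.-J. Laffont, Ed. North-Holland, 1979.
\bibitem{JMM08} P. Jehiel, M. Meyer-ter-Vehn, and B. Moldovanu, ``Ex-post implementation and preference aggregation via potentials,'' \emph{Econ. Theory}, vol.~37, 2008.
\bibitem{Dacorogna} B. Dacorogna, \emph{Direct Methods in the Calculus of Variations}, 2nd ed. Springer, 2008.
\bibitem{Elek} G. Elek, ``The combinatorial cost,'' \emph{Enseign. Math.}, vol.~53, 2007.
\bibitem{ES63} P. Erd\H{o}s and H. Sachs, ``Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl,'' \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe}, vol.~12, 1963.
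\bibitem{MO11} M. W. Mahoney and L. Orecchia, ``Implementing regularization implicitly via approximate eigenvector computation,'' in \emph{Proc. ICML}, 2011.
\end{thebibliography}

\end{document}
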